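\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\title{Sharp error bounds for the truncation in the\\ dimension-incremental sparse FFT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimension-incremental sparse FFTs detect frequencies one component at a time and keep only a limited number $S$ of partial frequencies after each step. If the function is not sparse, this truncation may remove important frequencies irrevocably. We determine how much accuracy it costs. When partial frequencies are ranked by the mean modulus of their projected Fourier coefficients, the squared $L_2$ error is at most $1+s/S$ times that of the best $s$-term approximation, for every function in $L_2(\T^d)$ and every dimension $d$. No deterministic rule based on these moduli and no order of the variables gives a smaller constant. A randomized rule achieves $2/(1+\sqrt{1-s/S})$ in expectation, which is asymptotically optimal. The customary preselection of one-dimensional frequencies raises the constant to exactly $(S+1)/(S+1-s)$. Moreover, we attain the constant $1+s/S$, up to any $\varepsilon>0$, by sampling along multiple shifted rank-1 lattices. This requires no smoothness, threshold or bound on the dynamic range, and no more samples than earlier dimension-incremental guarantees for exactly sparse polynomials.
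\end{abstract}

\section{Introduction}

Rank-1 lattices originate in high-dimensional cubature and have become a standard sampling scheme for periodic functions. Once the relevant frequencies are known, a few one-dimensional FFTs of lattice samples yield the corresponding Fourier coefficients. If the frequencies are unknown, they have to be found first.

We consider this task for a function $f\in L_2(\T^d)$ with Fourier coefficients $\hat f_h$, $h\in\Z^d$, and a search domain $\Gamma\subset\hat G_N^d:=\{-N,\dots,N\}^d$. Given a sparsity $1\le s\le|\Gamma|$, let $H\subset\Gamma$ consist of $s$ frequencies with the largest values $|\hat f_h|$, and put
\[
\sigma_s(f)_p:=\Big(\sum_{h\in\Z^d\setminus H}|\hat f_h|^p\Big)^{1/p},\qquad p>0 .
\]
Thus $\sigma_s(f)_2$ is the error of the best $s$-term approximation with frequencies in $\Gamma$. The aim is to find a set $I\subset\Gamma$, $|I|\le s$, whose Fourier partial sum $P_If$ has an error close to $\sigma_s(f)_2$. We first recall some existing approaches.

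In \cite{GL89,KM93}, large coefficients are found by searching a tree of partial frequencies and discarding the nodes whose energy is below a threshold. The recent method of \cite{CL26} tests the nodes by an $L_1$ norm instead. On the groups $(\Z/2^a\Z)^d$, it reaches the best $s$-term error up to a constant factor with a number of samples that is almost linear in $s$. For a factor $1+\varepsilon$, it needs an estimate of that error or an additional additive term. In low dimensions, filter-based methods such as \cite{HIKP12} have almost linear runtime as well.

In \cite{CIV21}, a component-wise support identification is embedded in an iterative compressed sensing algorithm. This gives error bounds in terms of $\sigma_s(f)_2$ and $\sigma_s(f)_1$ for bounded orthonormal product bases.

Our subject is the dimension-incremental method of \cite{PV16}, which K\"ammerer, Potts and Volkmer \cite{KPV21} combined with multiple rank-1 lattices. It extends a list of partial frequencies by one component, rates the extensions by evaluating projected Fourier coefficients at random anchors, and keeps the $S=s_{\mathrm{local}}$ largest ones. For $s$-sparse polynomials, $s\gtrsim\max\{N,d\}$ and a fixed failure probability, the analysis in \cite{KPV21} requires $\OO(d s^2N\log^2 s)$ samples. In \cite{KKV22}, this was reduced to $\OO(ds\max\{s,N\}\log^2(dsN))$. For non-sparse functions, \cite{KPT23} proves a detection guarantee for coefficients above a threshold.

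For an exactly sparse polynomial, the cut-off at $S\ge s$ entries removes nothing in a successful run. For all other functions it does, and $S$ is chosen by experience: the experiments in \cite{KPV21} use $S=s$, $S=1.2\,s$ and $S=2s$. Many small coefficients with common leading components can displace a large one, and this can happen again in each of the $d$ steps. It is also noted in \cite[Remark~3.1]{KPV21} that the order of the variables may matter. We therefore ask:
\begin{quote}
\emph{How much accuracy is lost by keeping only $S$ partial frequencies, and can another selection rule or a good order of the variables reduce the loss?}
\end{quote}
We are not aware of earlier work on this question. One might expect a loss that grows with $d$, like the factor $d-1$ for the squared error of sequential tensor train truncation \cite{Os11}. Our results are as follows.
\begin{itemize}
\item Ranking by the mean modulus of the projected coefficients gives
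\begin{equation}\label{eq:main}
\|f-P_If\|_2^2\le\Big(1+\frac sS\Big)\,\sigma_s(f)_2^2
\end{equation}
for all $f$ and $d$. The same set $I$ satisfies the analogous bound in $\ell_p$ for all $0<p\le2$ (Theorem~\ref{thm:main}). In particular, $S=s$ already gives the factor $2$.
\item The constant is optimal among all deterministic rules that rely on the moduli of projected coefficients, whatever the order of the variables (Theorem~\ref{thm:lower}).
\item A randomized rule achieves $2/(1+\sqrt{1-s/S})$ in expectation, and this is asymptotically optimal (Theorem~\ref{thm:random}).
\item If the one-dimensional frequency sets are truncated separately, as in \cite{PV16,KPV21}, the sharp constant is $(S+1)/(S+1-s)$. For $S=s$, this is $s+1$ (Theorem~\ref{thm:pre}).
\item Algorithm~\ref{alg:lattice} attains \eqref{eq:main} up to any fixed $\varepsilon>0$ from $\OO(ds\max\{s,N\}\log(dSN))$ lattice samples, for every $f\in L_2(\T^d)$ (Theorem~\ref{thm:lattice}).
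\end{itemize}
The key step compares the lists of different steps by a counting argument that goes back to de Bruijn and Erd\H os \cite{dBE49}.

Section~\ref{sec:pre} fixes the notation for lattices and for the selection procedure. Section~\ref{sec:method} describes the sampling algorithm and its cost. The error bounds and their sharpness are proved in Section~\ref{sec:theory}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:conc} a summary.

\section{Prerequisites}\label{sec:pre}

Throughout, we write $e(y):=\mathrm e^{2\pi\mathrm iy}$ and $h_{\le t}:=(h_1,\dots,h_t)$, and we assume $N\ge1$ and $s\le S$.

\subsection{Shifted rank-1 lattices}

Let $M$ be a prime, $z\in\{0,\dots,M-1\}^t$ and $\Delta\in\T^d$. We regard $z$ as a vector in $\Z^d$ by appending zeros. For $k\in\Z^t$, the samples along the shifted rank-1 lattice $\{jz/M+\Delta\}$ give
\begin{equation}\label{eq:alias}
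Y_k(z,\Delta):=\frac1M\sum_{j=0}^{M-1}f\Big(\frac{jz}M+\Delta\Big)\,e\Big(-\frac{j\,k\cdot z}M\Big)
=\sum_{h:\ (h_{\le t}-k)\cdot z\equiv0\ (\mathrm{mod}\ M)}\hat f_h\,e(h\cdot\Delta).
\end{equation}
The second equality holds in $L_2$ with respect to $\Delta$. One FFT of length $M$ provides these values for all $k$. The last $d-t$ components of $\Delta$ form the anchor. If $z$ is uniformly distributed and $h_{\le t}\not\equiv k\pmod M$, then $h$ occurs in \eqref{eq:alias} with probability $1/M$.

\subsection{Dimension-incremental selection}

For $k\in\Z^t$, let $V_k:=\{h\in\Z^d:h_{\le t}=k\}$. The \emph{projected Fourier coefficient} of $k$ is the function
\[
f_k(\tilde x):=\int_{\T^t}f(y,\tilde x)\,e(-k\cdot y)\,\mathrm dy
=\sum_{h\in V_k}\hat f_h\,e\big((h_{t+1},\dots,h_d)\cdot\tilde x\big)
\]
of the anchor $\tilde x\in\T^{d-t}$. Similarly, $f^{(t)}_j$ denotes the function obtained by integrating $f$ against $e(-jx_t)$ in the single variable $x_t$.

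A \emph{score} assigns a number $\psi(k)$ to each partial frequency $k$. We call it \emph{$p$-admissible} if
\begin{equation}\label{eq:adm}
\max_{h\in V_k}|\hat f_h|\le\psi(k)\le\Big(\sum_{h\in V_k}|\hat f_h|^p\Big)^{1/p}\qquad\text{for all }k.
\end{equation}
For $1\le q\le2$, the score $\|f_k\|_q$ is $p$-admissible for every $0<p\le2$, by Parseval's identity and $\max_{h\in V_k}|\hat f_h|\le\|f_k\|_1$. The latter inequality is used in \cite[Lemma~4.1]{KPV21}, and the case $q=1$, $p=2$ of \eqref{eq:adm} underlies the node test of \cite{CL26}.

\begin{algorithm}[Selection with given scores]\label{alg:select}
Let $I_0$ consist of the empty tuple.
\begin{enumerate}
\item For $t=1,\dots,d$:
\begin{enumerate}
\item Form the candidates $J_t:=(I_{t-1}\times\{-N,\dots,N\})\cap\{h_{\le t}:h\in\Gamma\}$.
\item Let $I_t$ consist of $\min\{S,|J_t|\}$ candidates with the largest scores.
\end{enumerate}
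\item Return a set $I$ of $\min\{s,|I_d|\}$ elements of $I_d$ with the largest scores.
\end{enumerate}
\end{algorithm}

Ties are broken arbitrarily. In other fields, this procedure is known as beam search of width $S$. For $k\in\Z^d$, condition \eqref{eq:adm} forces $\psi(k)=|\hat f_k|$.

\section{Method}\label{sec:method}

\subsection{Algorithm}

We estimate the score $\|f_k\|_1$ by averaging over random anchors. Unlike an estimate of the energy $\|f_k\|_2^2$, this average has finite variance for every $f\in L_2(\T^d)$. Aliasing is suppressed by a median over random lattices, in the spirit of the majority decisions in \cite{KKV22}.

\begin{algorithm}[Approximation from samples along multiple shifted rank-1 lattices]\label{alg:lattice}
The input consists of $f$, $\Gamma$, $s$, $S$, an accuracy $\varepsilon\in(0,1]$ and a failure probability $\gamma\in(0,1)$.
\begin{enumerate}
\item Set $\delta:=\varepsilon/50$ and $r:=\lceil16s/\delta^2\rceil$. Let $M$ be the smallest prime with $M\ge\max\{r,2N+1\}$, and let $L$ be the smallest odd integer with $L\ge8\ln(dS(2N+1)/\gamma)$.
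\item For $t=1,\dots,d$:
\begin{enumerate}
\item Form $J_t$ as in Algorithm~\ref{alg:select}.
\item Draw $z_\ell\in\{0,\dots,M-1\}^t$ and $\Delta_{\ell,i}\in\T^d$, $\ell=1,\dots,L$, $i=1,\dots,r$, independently and uniformly. Compute $Y_k(z_\ell,\Delta_{\ell,i})$, $k\in J_t$, by $Lr$ FFTs.
\item If $t<d$, let $I_t$ consist of $\min\{S,|J_t|\}$ candidates with the largest values of
\[
\psi(k):=\operatorname*{median}_{\ell}\ \frac1r\sum_{i=1}^r|Y_k(z_\ell,\Delta_{\ell,i})| .
\]
\item If $t=d$, compute, with separate medians for the real and imaginary parts,
\[
c_k:=\operatorname*{median}_{\ell}\ \frac1r\sum_{i=1}^rY_k(z_\ell,\Delta_{\ell,i})\,e(-k\cdot\Delta_{\ell,i}),\qquad k\in J_d .
\]
\end{enumerate}
\item Let $I$ consist of $\min\{s,|J_d|\}$ elements of $J_d$ with the largest $|c_k|$. Return $g(x):=\sum_{k\in I}c_k\,e(k\cdot x)$.
\end{enumerate}
\end{algorithm}

\begin{remark}
In \cite{KPV21}, each anchor produces its own list and the union of these lists is kept, which may have $rS$ elements. Algorithm~\ref{alg:lattice} averages first and keeps $S$ elements. It also omits the one-dimensional preselection, for the reason given in Theorem~\ref{thm:pre}.
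\end{remark}

\begin{remark}
Each sampling node is uniformly distributed on $\T^d$. Hence the distribution of the output does not depend on the representative of $f\in L_2(\T^d)$.
\end{remark}

\subsection{Number of samples and arithmetic complexity}\label{sec:cost}

Each step samples $Lr$ lattices of size $M$. By Bertrand's postulate, the total number of samples is
\begin{equation}\label{eq:samples}
dLrM=\OO\Big(d\,\frac{s}{\varepsilon^2}\,\max\Big\{\frac s{\varepsilon^2},N\Big\}\,\log\frac{dSN}\gamma\Big).
\end{equation}
For each lattice, forming the nodes costs $\OO(dM)$ operations and the FFT costs $\OO(M\log M)$. Processing the at most $S(2N+1)$ candidates costs $\OO(dSN)$. Altogether, we need
\[
\OO\big(dLr\,(M\log M+dM+dSN)\big)
\]
operations. Both bounds hold in every run. For fixed $\varepsilon$ and $\gamma$, $S=\OO(s)$ and $s\gtrsim\max\{N,d\}$, they become $\OO(ds^2\log s)$ samples and $\OO(ds^2(dN+\log s)\log s)$ operations.

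\section{Theoretical results}\label{sec:theory}

We analyze Algorithm~\ref{alg:select} in Section~\ref{sec:exact} and Algorithm~\ref{alg:lattice} in Section~\ref{sec:sampled}. Two other ways of selecting the lists follow in Section~\ref{sec:variants}.

\subsection{Selection with exact scores}\label{sec:exact}

A family of sets is \emph{laminar} if any two of its members are disjoint or nested. The first lemma adapts the counting by which de Bruijn and Erd\H os \cite{dBE49} bounded the smallest gap between points that are placed successively on a circle.

\begin{lemma}\label{lem:laminar}
Let $\mu$ be a finite measure on a countable set $\Omega$, let $\mathcal F$ be a finite laminar family of subsets of $\Omega$, and let $\lambda>0$. Let $n$ be a measurable function such that, for each $\rho\in[\lambda,2\lambda)$, the family contains $n(\rho)$ pairwise disjoint sets of measure greater than $\rho$. Then
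\[
\mu(\Omega)\ge2\int_\lambda^{2\lambda}n(\rho)\,\mathrm d\rho .
\]
\end{lemma}

\begin{proof}
Remove all sets of measure at most $\lambda$ from $\mathcal F$. Let $A_1,\dots,A_K$ be the minimal remaining members. The members containing $A_i$ form a chain. Let $Q_i$ be the largest of them that contains no $A_j$ with $j\ne i$. By laminarity, the sets $Q_i$ are pairwise disjoint.

Fix $\rho\in[\lambda,2\lambda)$ and $n(\rho)$ disjoint members of measure greater than $\rho$. Each of them contains at least one $A_i$. If $u$ of them contain exactly one, then $K\ge u+2(n(\rho)-u)$. These $u$ sets lie in $u$ different sets $Q_i$, so
\[
|\{i:\mu(Q_i)>\rho\}|\ge u\ge2n(\rho)-K .
\]
Since $\mu(Q_i)>\lambda$ for all $i$, we obtain
\[
\mu(\Omega)\ge\sum_{i=1}^K\mu(Q_i)=\int_0^\infty|\{i:\mu(Q_i)>\rho\}|\,\mathrm d\rho
\ge K\lambda+\int_\lambda^{2\lambda}(2n(\rho)-K)\,\mathrm d\rho .
\]
The terms involving $K$ cancel.
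\end{proof}

Next, we bound the total mass that a sequence of nested lists can lose. The numbers $\tau_h$ leave room for the sampling errors of Section~\ref{sec:sampled}.

\begin{lemma}\label{lem:loss}
Let $\mu$ be a finite measure on a countable set $\Omega$, and let $D\subset H\subset\Omega$ with $|H|=s\le S$. Let $\mathcal B_1,\dots,\mathcal B_d$ be finite families of pairwise disjoint subsets of $\Omega$ such that each member of $\mathcal B_{t+1}$ lies in a member of $\mathcal B_t$. Assume that for each $h\in D$ there are an index $t_h$ and a number $0\le\tau_h\le\mu(\{h\})$ such that $\mathcal B_{t_h}$ consists of $S$ sets, each of which avoids $h$ and has measure at least $\tau_h$. Then
\[
\mu(D)\le\frac sS\,\mu(\Omega\setminus H)+2\sum_{h\in D}\big(\mu(\{h\})-\tau_h\big).
\]
\end{lemma}

\begin{proof}
The claim is trivial unless $\tau^*:=\max_{h\in D}\tau_h$ exists and is positive. Put
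\[
m:=|D|,\qquad \Theta:=\sum_{h\in D}\tau_h,\qquad m(\rho):=|\{h\in D:\tau_h>\rho\}|,\qquad \Omega':=(\Omega\setminus H)\cup D .
\]
Let $\mathcal F$ consist of the singletons $\{h\}$, $h\in D$, and of those members of $\mathcal B_1,\dots,\mathcal B_d$ that are contained in $\Omega'$. This family is laminar.

Fix $0\le\rho<\tau^*$, and let $t$ be the largest of the indices $t_h$ with $\tau_h>\rho$. All $S$ members of $\mathcal B_t$ have measure greater than $\rho$. None of them contains a point $h\in D$ with $\tau_h>\rho$, because $t_h\le t$ and the unions of the families decrease. At most $s-m$ of them meet $H\setminus D$, and the others belong to $\mathcal F$. Adding the singletons with $\tau_h>\rho$, we find at least $S-s+m+m(\rho)$ pairwise disjoint members of $\mathcal F$ of measure greater than $\rho$.

We apply Lemma~\ref{lem:laminar} on $\Omega'$ with $\lambda=\tau^*/2$. Using $m(\rho)\le m$ on $[0,\tau^*/2]$, we get
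\begin{align*}
\mu(\Omega\setminus H)+\mu(D)&\ge(S-s)\tau^*+m\tau^*+2\int_{\tau^*/2}^{\tau^*}m(\rho)\,\mathrm d\rho\\
&\ge(S-s)\tau^*+2\int_0^{\tau^*}m(\rho)\,\mathrm d\rho=(S-s)\tau^*+2\Theta .
\end{align*}
Since $\tau^*\ge\Theta/s$, the right-hand side is at least $(1+S/s)\Theta$. Rearranging gives
\[
\mu(D)\le\frac sS\,\mu(\Omega\setminus H)+\Big(1+\frac sS\Big)(\mu(D)-\Theta),
\]
and $s\le S$ yields the assertion.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p>0$ and $\sum_h|\hat f_h|^p<\infty$. For every $p$-admissible score, the output of Algorithm~\ref{alg:select} satisfies
\[
\sum_{h\in\Z^d\setminus I}|\hat f_h|^p\le\Big(1+\frac sS\Big)\,\sigma_s(f)_p^p .
\]
In particular, each of the scores $\|f_k\|_q$, $1\le q\le2$, gives this bound simultaneously for all $0<p\le2$, and hence gives \eqref{eq:main}.
\end{theorem}

\begin{proof}
Let $\mu(\{h\}):=|\hat f_h|^p$, $\mathcal B_t:=\{V_k:k\in I_t\}$ and $D:=H\setminus I_d$. For $h\in D$, let $t_h$ be the first $t$ with $h_{\le t}\notin I_t$. In this step, $h_{\le t}$ is a rejected candidate. Hence $|I_t|=S$, and \eqref{eq:adm} shows
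\[
\mu(V_k)\ge\psi(k)^p\ge\psi(h_{\le t})^p\ge\mu(\{h\})\qquad\text{for all }k\in I_t .
\]
Lemma~\ref{lem:loss} with $\tau_h=\mu(\{h\})$ gives $\mu(D)\le\frac sS\,\sigma_s(f)_p^p$. The last step of the algorithm ensures $\mu(I)\ge\mu(H\cap I_d)$, and therefore $\mu(\Z^d\setminus I)\le\sigma_s(f)_p^p+\mu(D)$.
\end{proof}

For $p=1$, the theorem also bounds the uniform error $\|f-P_If\|_\infty$. Next, we show that the constant in \eqref{eq:main} cannot be lowered. The obstruction occurs in the very first step, so the later steps may use arbitrary information on $f$.

\begin{theorem}\label{thm:lower}
Let $S<n\le2N+1$, $\Gamma=\hat G_N^d$ and $0<\alpha<1$. Consider a method that first chooses a variable $t$ and a list of at most $S$ values of the $t$-th component. Assume that this choice depends on $f$ only through the functions $|f_j^{(t')}|$, $t'=1,\dots,d$, $|j|\le N$. The method then returns a set $I\subset\Gamma$ whose $t$-th components belong to the list.
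\begin{enumerate}
\item[(a)] If the method is deterministic and $n=S+s$, there is a continuous $f$ with $\sigma_s(f)_2>0$ and
\[
\|f-P_If\|_2^2\ge\Big(1+\alpha^2\frac sS-\alpha^{2d}\Big)\,\sigma_s(f)_2^2 .
\]
\item[(b)] If the method is randomized, there is a continuous $f$ with $\sigma_s(f)_2>0$ and
\[
\E\,\|f-P_If\|_2^2\ge\Big(1+\alpha^2\frac{s(n-S)}{n(n-s)}-\alpha^{2d}\Big)\,\sigma_s(f)_2^2 .
\]
\end{enumerate}
For $\alpha=1-d^{-1/2}$ and $d\to\infty$, we have $\alpha^2\to1$ and $\alpha^{2d}\to0$.
\end{theorem}

\begin{proof}
The function $b(x):=(\alpha-e(x))/(1-\alpha e(x))$ satisfies $|b|=1$ and has mean value $\alpha$. Fix $U\subset\{-N,\dots,N\}$ with $|U|=n$. For $T\subset U$ with $|T|=s$, define
\begin{equation}\label{eq:hard}
f(x):=\alpha\sum_{j\in T}\ \prod_{t=1}^de(jx_t)+\sum_{j\in U\setminus T}\ \prod_{t=1}^de(jx_t)\,b\big((2N+1)x_t\big).
\end{equation}
All components of all frequencies of the summand with index $j$ are congruent to $j$ modulo $2N+1$. Thus the summands have disjoint spectra, and the only frequency of summand $j$ in $\Gamma$ is $(j,\dots,j)$. Its coefficient is $\alpha$ for $j\in T$ and $\alpha^d$ for $j\in U\setminus T$. Hence $\sigma_s(f)_2^2=n-s$.

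For every $t$, the function $|f_j^{(t)}|$ is identically $\alpha$ if $j\in U$, and identically zero for all other $|j|\le N$. Consequently, the list does not depend on $T$. If it misses $u$ elements of $T$, then
\[
\|f-P_If\|_2^2\ge u\alpha^2+(n-s)(1-\alpha^{2d}).
\]
In case (a), we choose $T$ disjoint from the list, so that $u=s$. In case (b), a uniformly random $T$ gives $\E u\ge s(1-S/n)$, so some fixed $T$ does as well.
\end{proof}

\begin{remark}
Take $n=S+s$, and multiply the first sum in \eqref{eq:hard} by a factor slightly below one. Then Algorithm~\ref{alg:select} with any score $\|f_k\|_q$ rejects all of $T$ in its first step. The function is symmetric in its variables. Therefore even the best order, chosen with full knowledge of $f$, does not improve the constant in \eqref{eq:main}.
\end{remark}

\subsection{Selection with scores computed from samples}\label{sec:sampled}

We allow each sample to be perturbed by centered noise of variance at most $\varsigma^2$. The perturbations are independent of each other and of the nodes. We abbreviate
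\[
\sigma:=\sigma_s(f)_2,\qquad\beta^2:=\sigma^2+\varsigma^2 .
\]
Lattices of size $M$ cannot separate frequencies that are congruent modulo $M$. For $k\in J_t$, we therefore work with
\[
W_k:=\{h\in\Z^d:h_{\le t}\equiv k\ (\mathrm{mod}\ M)\},\qquad F_k(x):=\sum_{h\in W_k}\hat f_h\,e(h\cdot x).
\]
Since $M\ge2N+1$, the sets $W_k$, $k\in J_t$, are pairwise disjoint, and $W_k\cap\Gamma=V_k\cap\Gamma$.

\begin{lemma}\label{lem:est}
With probability at least $1-\gamma$, Algorithm~\ref{alg:lattice} satisfies
\begin{align}
\big|\psi(k)-\|F_k\|_1\big|&\le\frac\delta{\sqrt s}\,\big(\|F_k\|_2+\beta\big)&&\text{for all }k\in J_t,\ t<d,\label{eq:score}\\
|c_k-\hat f_k|&\le\frac{2\delta\beta}{\sqrt s}&&\text{for all }k\in J_d .\label{eq:coef}
\end{align}
\end{lemma}

\begin{proof}
We condition on the steps before step $t$ and fix $k\in J_t$ and $\ell$. With probability at least $1-s/M\ge15/16$, no element of $H\setminus W_k$ occurs in \eqref{eq:alias}. On this event, the computed values are
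\[
Y_k(z_\ell,\Delta_{\ell,i})=F_k(\Delta_{\ell,i})+R_i ,
\]
where $R_i$ is the sum of the noise term and of those terms in \eqref{eq:alias} with $h\notin W_k\cup H$. The variable $R_i$ is defined regardless of this event, and Parseval's identity gives $\E|R_i|^2\le\beta^2/M$.

Let $t<d$. By the inequalities of Markov and Chebyshev, each of the estimates
\[
\frac1r\sum_{i=1}^r|R_i|\le\frac{4\beta}{\sqrt M},\qquad
\Big|\frac1r\sum_{i=1}^r|F_k(\Delta_{\ell,i})|-\|F_k\|_1\Big|\le\frac{4\|F_k\|_2}{\sqrt r}
\]
holds with probability at least $15/16$. Since $M\ge r\ge16s/\delta^2$, the $\ell$-th average in step 2(c) obeys the bound in \eqref{eq:score} with probability at least $3/4$.

Let $t=d$. Given $z_\ell$, the variables
\[
\big(F_k(\Delta_{\ell,i})+R_i\big)\,e(-k\cdot\Delta_{\ell,i})-\hat f_k,\qquad i=1,\dots,r,
\]
are independent and centered. As $W_k\setminus\{k\}$ does not meet $H$, each has unconditional second moment at most $\sigma^2+\beta^2/M\le2\beta^2$. Hence, with probability at least $3/4$, the $\ell$-th average in step 2(d) differs from $\hat f_k$ by at most $\sqrt{32/r}\,\beta$.

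In both cases, Hoeffding's inequality shows that more than half of the indices $\ell$ are successful, except with probability $\mathrm e^{-L/8}$. Then the median satisfies \eqref{eq:score} for $t<d$. For $t=d$, it satisfies $|c_k-\hat f_k|\le8\beta/\sqrt r\le2\delta\beta/\sqrt s$. A union bound over at most $S(2N+1)$ candidates in each of the $d$ steps completes the proof.
\end{proof}

Combining this with Lemma~\ref{lem:loss}, we obtain the guarantee for the sampling algorithm.

\begin{theorem}\label{thm:lattice}
Let $f\in L_2(\T^d)$. Algorithm~\ref{alg:lattice} uses the number of samples stated in \eqref{eq:samples}. With probability at least $1-\gamma$, it returns a trigonometric polynomial $g$ with at most $s$ terms such that
\[
\|f-g\|_2^2\le\Big(1+\frac sS+\varepsilon\Big)\,\sigma_s(f)_2^2+\varepsilon\,\varsigma^2 .
\]
\end{theorem}

\begin{proof}
Assume \eqref{eq:score} and \eqref{eq:coef}. Let $\mu(\{h\}):=|\hat f_h|^2$ and $D:=H\setminus J_d$.

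We first estimate $\mu(D)$. Let $h\in D$, and let $t<d$ be the step in which $k':=h_{\le t}$ is rejected. Put $a:=\max\{|\hat f_{h'}|:h'\in H\cap W_{k'}\}$. Then $a\ge|\hat f_h|$, $\|F_{k'}\|_1\ge a$ and $\|F_{k'}\|_2\le\sqrt s\,a+\sigma$. By \eqref{eq:score}, each of the $S$ elements $k\in I_t$ satisfies
\[
(1+\delta)\|F_k\|_2+\frac{\delta\beta}{\sqrt s}\ \ge\ \psi(k)\ \ge\ \psi(k')\ \ge\ (1-\delta)|\hat f_h|-\frac{2\delta\beta}{\sqrt s}.
\]
It follows that $\mu(W_k)=\|F_k\|_2^2\ge\tau_h$, where
\[
\tau_h:=\max\Big\{0,\ (1-2\delta)|\hat f_h|-\frac{3\delta\beta}{\sqrt s}\Big\}^2 .
\]
Moreover,
\[
0\le|\hat f_h|^2-\tau_h\le2|\hat f_h|\Big(2\delta|\hat f_h|+\frac{3\delta\beta}{\sqrt s}\Big)\le7\delta|\hat f_h|^2+\frac{3\delta\beta^2}s .
\]
Lemma~\ref{lem:loss}, applied to the families $\{W_k:k\in I_t\}$, $t<d$, gives
\[
\mu(D)\le\frac sS\,\sigma^2+14\delta\mu(D)+6\delta\beta^2 .
\]
Since $\delta\le1/50$, this implies $\mu(D)\le2\beta^2$, and hence
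\begin{equation}\label{eq:lossD}
\mu(D)\le\frac sS\,\sigma^2+34\delta\beta^2 .
\end{equation}

It remains to treat the final truncation. Let $H':=H\cap J_d$. Because $|H'|\le|I|$, we can match the elements $h\in H'\setminus I$ with distinct elements $k\in I\setminus H'$. For each such pair, $|c_h|\le|c_k|$, and \eqref{eq:coef} yields $|\hat f_h|\le|\hat f_k|+4\delta\beta/\sqrt s$. Thus
\[
\mu(H'\setminus I)^{1/2}\le\mu(I\setminus H')^{1/2}+4\delta\beta .
\]
The set $I\setminus H'$ is disjoint from $H$, so $\mu(I\setminus H')\le\beta^2$. Squaring shows
\[
\mu(H'\setminus I)-\mu(I\setminus H')\le(8\delta+16\delta^2)\beta^2 .
\]
Together with \eqref{eq:coef} and \eqref{eq:lossD}, we conclude
\begin{align*}
\|f-g\|_2^2&=\sigma^2+\mu(D)+\mu(H'\setminus I)-\mu(I\setminus H')+\sum_{k\in I}|c_k-\hat f_k|^2\\
&\le\Big(1+\frac sS\Big)\sigma^2+(42\delta+20\delta^2)\beta^2 .
\end{align*}
Finally, $42\delta+20\delta^2\le50\delta=\varepsilon$.
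\end{proof}

In particular, the choice $S=s$, $\varepsilon=1$ recovers any $s$-sparse polynomial with frequencies in $\Gamma$ exactly from $\OO(ds\max\{s,N\}\log(dsN/\gamma))$ noiseless samples, with probability at least $1-\gamma$. No lower bound on its coefficients has to be known.

\subsection{Randomized selection and one-dimensional preselection}\label{sec:variants}

Theorem~\ref{thm:lower} leaves room for an improvement by randomization. The next rule is the resampling scheme of Fearnhead and Clifford \cite{FC03} for particle filters, applied to the energies of the partial frequencies; see also \cite{CDKLT11}.

\begin{theorem}\label{thm:random}
There is a randomized replacement for step 1(b) of Algorithm~\ref{alg:select} that keeps at most $S$ entries, uses only the energies $\|f_k\|_2^2$ of the candidates seen so far, and achieves
\[
\E\,\|f-P_If\|_2^2\le\frac2{1+\sqrt{1-s/S}}\ \sigma_s(f)_2^2 .
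\]
Among the methods of Theorem~\ref{thm:lower}, this constant is optimal if $S(S-s)$ is a positive square. It is asymptotically optimal as $s\to\infty$ with $S/s$ fixed.
\end{theorem}

\begin{proof}
We arrange the partial frequencies of $\Gamma$ in a tree with weights $w(k):=\|f_k\|_2^2$. Each node of depth $1\le t<d$ receives a dummy child that carries the part of its weight not covered by its other children. A dummy thus passes its whole weight to a single dummy child. Nodes of weight zero are deleted. The rule treats dummies like all other nodes and removes them from the output at the end.

For $\theta>0$, let $\Phi_t(\theta):=\sum_v\min\{1,w(v)/\theta\}$, where $v$ runs through the nodes of depth $t$. If there are at most $S$ such nodes, put $\theta_t:=0$ and $\pi(v):=1$, and keep all of them. Otherwise, let $\theta_t$ be the unique solution of $\Phi_t(\theta_t)=S$, and put $\pi(v):=\min\{1,w(v)/\theta_t\}$. Subadditivity gives $\Phi_{t+1}\ge\Phi_t$ for $t\ge1$. Hence $\theta_{t+1}\ge\theta_t$, and $\pi(c)\le\pi(v)$ whenever $c$ is a child of $v$.

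We show by induction that the list of depth $t$ can be made to contain each node $v$ with probability $\pi(v)$, and to have exactly $S$ entries if $\theta_t>0$. Suppose that this holds for $t$ and that $\theta_{t+1}>0$. We claim that
\begin{equation}\label{eq:ident}
\sum_{v\text{ listed}}\ \sum_{c\text{ child of }v}\frac{\min\{1,w(c)/\theta\}}{\pi(v)}=\Phi_{t+1}(\theta)\qquad\text{for }\theta\ge\theta_t,\ \theta>0 .
\end{equation}
Nodes with $\pi(v)=1$ are almost surely listed and contribute equally to both sides. This settles the case $\theta_t=0$. A node with $\pi(v)<1$ contributes $\pi(v)\theta_t/\theta$ to the right-hand side and, if listed, $\theta_t/\theta$ to the left-hand side. The number of such listed nodes equals $\sum_{\pi(v)<1}\pi(v)$, because $\Phi_t(\theta_t)=S$. This proves \eqref{eq:ident}.

By \eqref{eq:ident}, the number $\theta_{t+1}$ can be computed from the candidates, and the numbers $\pi(c)/\pi(v)\in[0,1]$ sum to $S$. Arrange intervals of these lengths consecutively in $[0,S)$. Draw $\xi\in[0,1)$ uniformly, and keep the candidates whose intervals contain one of $\xi,\xi+1,\dots,\xi+S-1$. This selects exactly $S$ candidates, each with conditional probability $\pi(c)/\pi(v)$, and completes the induction.

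If $\theta:=\theta_d$ is zero, nothing is lost. Otherwise, put $x_h:=\min\{1,|\hat f_h|^2/\theta\}$ for $h\in H$. The expected energy of $H\setminus I_d$ is $\theta\sum_{h\in H}x_h(1-x_h)$. The leaves outside $H$ satisfy $w\ge\theta\pi$, so
\[
\sigma_s(f)_2^2\ge\theta\Big(S-\sum_{h\in H}x_h\Big).
\]
Let $\kappa:=S/s$ and $\omega:=(\sqrt\kappa-\sqrt{\kappa-1})^2$. Then $(1+\omega)^2=4\omega\kappa$, and therefore
\[
\omega(\kappa-x)-x(1-x)=\Big(x-\frac{1+\omega}2\Big)^2\ge0 .
\]
Summing over $x=x_h$ bounds the expected loss by $\omega\,\sigma_s(f)_2^2$. The upper bound follows from $1+\omega=2/(1+\sqrt{1-s/S})$.

For the lower bound, put $x=S/n$. Then the quantity $s(n-S)/(n(n-s))$ in Theorem~\ref{thm:lower}(b) equals $x(1-x)/(\kappa-x)$. For $S>s$, it equals $\omega$ at $n=S+\sqrt{S(S-s)}$, and rounding this number up gives the asymptotic statement. For $S=s$, take $n=s+1$.
\end{proof}

We turn to the preselection of \cite{PV16,KPV21}. It replaces the set $\{-N,\dots,N\}$ in step $t$ by (up to) $S$ values $j$ for which $f_j^{(t)}$ is largest. These functions still contain the frequencies that were rejected in other steps. The resulting partitions are not nested, so Lemma~\ref{lem:laminar} does not apply. The following upper bound is of the same type as the tail estimates for counter-based streaming algorithms in \cite{BICS10}.

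\begin{theorem}\label{thm:pre}
Let $1\le q\le2$. Algorithm~\ref{alg:select} with the score $\|f_k\|_q$ and with preselection by $\|f_j^{(t)}\|_q$ satisfies
\[
\|f-P_If\|_2^2\le\frac{S+1}{S+1-s}\,\sigma_s(f)_2^2 .
\]
For $d=S+1$, $N\ge S+1$ and $\Gamma=\hat G_N^d$, the constant cannot be improved.
\end{theorem}

\begin{proof}
Let $\mu_1\ge\dots\ge\mu_s$ be the values $|\hat f_h|^2$, $h\in H$. Let $E_i$ be the energy of $f$ outside the first $i$ of these frequencies, so that $E_s=\sigma_s(f)_2^2$. We may assume that some element of $H$ is rejected. Let $i$ be the smallest index of such an element. Then the squared error is at most $E_{i-1}$.

At the rejection, whether in the preselection or in step 1(b), there are $S$ disjoint sets of frequencies that avoid this element and have energy at least $\mu_i$ each. At most $i-1$ of them contain one of the first $i-1$ frequencies. Thus $(S-i+1)\mu_i\le E_i$, that is, $(S-i+2)\mu_i\le E_{i-1}$. Consequently,
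\[
E_s\ge E_{i-1}-(s-i+1)\mu_i\ge\frac{S+1-s}{S-i+2}\,E_{i-1}\ge\frac{S+1-s}{S+1}\,E_{i-1}.
\]

For the sharpness, let $d=S+1$, $0<\eta<1$ and
\[
f(x):=\sum_{j=1}^de\big(j(x_1+\dots+x_d)\big)+\eta\sum_{t=1}^d\ \sum_{j\in\{1,\dots,d\}\setminus\{t\}}e(jx_t).
\]
We have $\|f_t^{(t)}\|_q=1$, whereas $\|f_j^{(t)}\|_q=\|1+\eta\,e(\cdot)\|_q>1$ for the $S$ values $j\in\{1,\dots,d\}\setminus\{t\}$. Hence the preselection in the variable $t$ removes the frequency $(t,\dots,t)$, for every $t$. The squared error is at least $S+1$, while $\sigma_s(f)_2^2=S+1-s+d(d-1)\eta^2$. Let $\eta\to0$.
\end{proof}

\subsection{Discussion}

Table~\ref{tab:const} lists the three constants for several list sizes. The preselection is harmless if $S$ is much larger than $s$, and it is void if $S\ge2N+1$. For $S$ close to $s$, however, it can dominate the error.

\begin{table}[htb]
\centering
\begin{tabular}{lcccc}
\toprule
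&$S=s$&$S=1.2\,s$&$S=2s$&$S=4s$\\
\midrule
largest scores (Theorem~\ref{thm:main})&2&1.833&1.5&1.25\\
randomized (Theorem~\ref{thm:random})&2&1.420&1.172&1.072\\
with preselection, $s=1000$ (Theorem~\ref{thm:pre})&1001&5.975&1.999&1.333\\
\bottomrule
\end{tabular}
\caption{Constants in the bounds for the squared $L_2$ error.}\label{tab:const}
\end{table}

The results have some limits. The number of samples in Theorem~\ref{thm:lattice} is quadratic in $s$, whereas methods of a different design, such as \cite{CL26,HIKP12}, need almost linearly many. Our guarantees concern a single list of $S$ entries, not the union of $r$ lists used in \cite{KPV21}. Finally, Theorem~\ref{thm:random} requires exact energies, and we have not determined the optimal randomized constant for every pair $(s,S)$.

\section{Examples}\label{sec:ex}

The first two examples justify choices made in Algorithm~\ref{alg:lattice}. The third describes a setting in which exact scores are available.

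\begin{example}[Averages and maxima over the anchors]
Let $d=2$, $N\ge S$, $\Gamma=\hat G_N^2$ and $2<q\le\infty$. Consider
\[
f(x)=1+\sum_{j=1}^Se(jx_1)\,\phi(x_2),
\]
where $\phi$ is a continuous spike with $\|\phi\|_q=2$ and arbitrarily small $\|\phi\|_2$. The score $\|f_k\|_q$ rejects the constant term, although $\sigma_s(f)_2^2\le S\|\phi\|_2^2$. Thus no bound of the form \eqref{eq:main} holds for $q>2$. The maximum $\|f_k\|_\infty$ is still $1$-admissible, so it satisfies Theorem~\ref{thm:main} with $p=1$.
\end{example}

\begin{example}[Number of anchors]
Let $d=2$, $N\ge S$, $\Gamma=\hat G_N^2$ and $f(x)=e(jx_1)\,\phi(x_2)$ with $|j|\le N$. Here $\phi$ is a fixed smooth bump, rescaled to have a support of length $C/s<1$. For a sufficiently large absolute constant $C$, we have $\sigma_s(f)_2^2\le\|f\|_2^2/100$.

If the first step uses at most $s/(2C)$ uniformly random anchors, then all its samples vanish with probability at least $1/2$. In that case, the list does not depend on $j$, and it contains fewer than half of the possible values. Hence, for some $j$, the whole function is missed with probability at least $1/4$. For non-sparse functions, the number of anchors must therefore grow linearly in $s$.
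\end{example}

\begin{example}[Coefficients in tensor train format]
Let $\hat f_h=G_1(h_1)\cdots G_d(h_d)$ for $h\in\Gamma=\hat G_N^d$, and $\hat f_h=0$ otherwise, where the matrices have at most $\varrho$ rows and columns. After the orthogonalization sweep of \cite{Os11}, the norm $\|f_k\|_2$ is the Euclidean norm of the row vector $G_1(k_1)\cdots G_t(k_t)$. Algorithm~\ref{alg:select} then needs $\OO(dN\varrho^2(\varrho+S))$ operations in total. A search of this kind was proposed in \cite{CRNO22} for locating large entries of a tensor train. By Theorem~\ref{thm:main}, it yields an $s$-term approximation whose $L_2$ error is within the factor $\sqrt{1+s/S}$ of the best one, for every $d$.
\end{example}

\section{Conclusion}\label{sec:conc}

Keeping $S$ partial frequencies in each step increases the squared best $s$-term error by a factor of at most $1+s/S$, independently of the dimension and of the function. For deterministic selection this factor is exact, and reordering the variables does not reduce it. Randomization lowers it when $S>s$, while a separate truncation of the one-dimensional frequency sets raises it when $s>1$.

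The proof only needs scores that lie between the largest coefficient and the $\ell_2$ norm of the coefficients of a partial frequency. The mean modulus over the anchors is such a score and can be estimated from lattice samples. In this way, the guarantees known for sparse polynomials extend to all of $L_2(\T^d)$ without an increase in the order of the number of samples.

\end{document}
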